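\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Smallest Batch Size for Maximising\\
the Concordance Correlation Coefficient,\\ and Every Weighted Kappa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many examples a loss function must see at once if minimising its expectation is to maximise the concordance correlation coefficient ($CCC$, $\rho_c$), or any other agreement coefficient of weighted-kappa form. For arbitrary models and data, the smallest batch size that guarantees regret $\eps$ is $\sqrt{\Lambda(\eps)/\eps}$, up to constant factors in the size and in $\eps$. Here $\Lambda$ is the constant in a relaxed triangle inequality for the disagreement function. The best regret at batch size $B$ is therefore $\Theta(1/B)$ for $\rho_c$, $\Theta(B^{-2/p})$ for its $L_p$ version, and $\Theta(1/B^2)$ for Cohen's kappa. The same proof gives $\Theta(1/B^2)$ for the $F_1$ (Dice) score. The lower bounds cover all losses, without convexity or continuity assumptions. For models with an affine output layer, the answer for $\rho_c$ is exact: an explicit loss on three examples has the same optima as $\rho_c$, and no loss on two examples does. For these models the mean square error ($MSE$) is the minimax loss on one example, with regret $0.1348\ldots$, whereas the customary minibatch $\rho_c$ loss has the worst possible regret, $1$, at every batch size.
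\end{abstract}

\noindent\textbf{Keywords:} Concordance, Weighted Kappa, Loss Functions, Batch Size, Chebyshev Polynomials

\section{Introduction}

Predictive models are often judged by how well they agree with a gold standard over a whole data set. They are trained, however, by lowering the average of a loss computed on a few examples at a time. An agreement coefficient is a ratio of population quantities, and is not such an average. We ask how faithfully the best possible loss can stand in for it.

\subsection{Literature survey: Agreement coefficients}

Let $f(X)$ be a prediction of the label $Y$, let $Y'$ be an independent copy of $Y$, and let $\delta$ measure the disagreement between two values. Put
\begin{equation}\label{eq:defs}
M=\E\,\delta(f(X),Y),\quad D=\E\,\delta(f(X),Y'),\quad S=\E\,\delta(Y,Y'),\quad C=D-M.
\end{equation}
The weighted kappa of \citet{cohen68} is $\kappa=1-M/D=C/D$. The $0$--$1$ disagreement gives the original kappa \citep{cohen60}. The choice $\delta(a,y)=(a-y)^2$ gives the coefficient of \citet{lin89},
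\[
\rho_c=\frac{2\Cov(f(X),Y)}{\sigma^2+\Var f(X)+(\E f(X)-\mu)^2},\qquad \mu=\E Y,\quad \sigma^2=\Var Y,
\]
which is called the quadratic weighted kappa when the values are ordinal. In this case $M=MSE$, $C=2\Cov(f(X),Y)$ and $S=2\sigma^2$. Versions with $\delta(a,y)=|a-y|^p$ are reviewed by \citet{vallejos26}.

\subsection{Literature survey: Training for $\rho_c$}

Networks are commonly trained with one minus the $\rho_c$ of the current batch as the loss \citep{trigeorgis16,weninger16}. \citet{pandit19} found the range of $\rho_c$ at a given $MSE$, and thereby explained why a smaller $MSE$ need not give a larger $\rho_c$. From the identity $1/\rho_c=1+M/C$ they proposed several replacement losses, among them $|M/C|^\gamma$. Their analysis concerns one fixed sequence, and gives no guarantee for a loss averaged over batches.

The unrestricted maximiser of $\rho_c$ is a rescaled conditional mean \citep{bottai22}, and its linear version is studied by \citet{kim23}. The closest work on training is that of \citet{yan26}. They show that, for a fixed distribution and predictor, the minibatch gradient of $\rho_c$ has bias $O(1/B)$, and they correct it with running moment estimates. For ratio metrics in classification, such as $F_1$, \citet{bao20} give a calibrated surrogate that is again a ratio, together with an unbiased estimate of its gradient direction. Both remedies change the optimiser. Neither tells us what can be achieved by changing the loss alone.

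\subsection{Literature survey: Losses of several examples}

The expectation of a function of $B$ independent observations is a polynomial of degree at most $B$ in their distribution \citep{halmos46}. \citet{casalaina17} use this fact to bound the number of observations needed to elicit a statistic exactly, and \citet{duchi13} obtain consistent ranking losses by aggregating growing numbers of observations. Unbiased estimation of a polynomial approximation is an established technique for estimating functionals \citep{lepski99,wu19}, and our general upper bound borrows it. The lower bound needs a different argument, because a loss is not required to estimate the metric. It only has to order the predictors correctly.

\section{Main contributions and organisation of the paper}

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:general}, determines the required batch size for every disagreement function $\delta$. To our knowledge, no lower bound covering all losses of a given batch size was known for these metrics. Theorem~\ref{thm:noise} adds that a loss with small regret must be very noisy on rare labels, however large its batch. Section~\ref{sec:rates} derives the following rates.

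\begin{center}
\begin{tabular}{ll}
\toprule
Metric & Best worst-case regret at batch size $B$\\
\midrule
$\rho_c$ & between $1/(27B)$ and $9/B$\\
$L_p$ concordance, $p\ge1$ & $\Theta(B^{-2/p})$\\
Cohen's kappa, linear weighted kappa & $\Theta(B^{-2})$\\
Quadratic weighted kappa, $J$ categories & $\Theta(\min\{1/B,\,J/B^2\})$\\
$F_1$ (Dice) score & $\Theta(B^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

We then study $\rho_c$ for models with an affine output layer. Section~\ref{sec:plugin} shows that the minibatch $\rho_c$ loss can fail completely even for these models. Section~\ref{sec:onetwo} finds the best loss on one example, and rules out exact losses on two. Section~\ref{sec:three} gives an exact loss on three. Section~\ref{sec:concl} discusses the scope of the results.

\section{The batch size of an agreement coefficient as a general case}\label{sec:general}

Let $\Y$ be a set with at least two elements. Let $\delta:\Y^2\to[0,\infty)$ be symmetric, and zero exactly on the diagonal. The data $(X,Y)$ have a finitely supported distribution with $Y$ non-constant, so that $D,S>0$. Finite support lets us allow completely arbitrary losses. Our upper bounds hold, with the same proofs, whenever the expectations involved are finite.

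A \emph{loss of size $B$} is any function $\ell:(\Y\times\Y)^B\to\R$. Its \emph{risk} is
\[
R(f)=\E\,\ell\big((f(X_1),Y_1),\dots,(f(X_B),Y_B)\big),
\]
where the examples are independent. Both $R$ and $\kappa$ depend only on the law $P$ of $(f(X),Y)$, so we also write $R(P)$ and $\kappa(P)$. Every constant predictor has $\kappa=0$, and we count worse scores as zero by using $\kappa^+=\max\{\kappa,0\}$. The \emph{regret} of $\ell$ on a class $\F$ of predictors is
\begin{equation}\label{eq:regret}
\sup_{f\in\F}\kappa^+(f)\;-\;\sup_{g\in\F}\,\inf\{\kappa^+(f):f\in\F,\ R(f)\le R(g)\}.
\end{equation}
The second term is the score that can be guaranteed by lowering the risk far enough. If the risk has minimisers, it is the worst score among them. Let $\Reg(\ell)\in[0,1]$ be the supremum of \eqref{eq:regret} over all distributions and classes. We pose the following problem.

\medskip
\textit{Given (1) a disagreement function $\delta$, and (2) a tolerance $\eps$, find the smallest size $B^*(\eps)$ of a loss with $\Reg(\ell)\le\eps$.}
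\medskip

If there is no such loss, $B^*(\eps)=\infty$. For $0<\eps<1$, let $\Lambda(\eps)$ and $K$ be the smallest constants in $[0,\infty]$ such that, for all $a\in\Y$ and all $y\ne y'$,
\begin{align}
(1-\eps)\,\delta(a,y')&\le\delta(a,y)+\Lambda(\eps)\,\delta(y,y'),\label{eq:Lambda}\\
\delta(y,y')&\le K\big(\delta(a,y)+\delta(a,y')\big).\label{eq:K}
\end{align}
Taking $a=y$ shows that $\Lambda(\eps)\ge1-\eps$ and $K\ge1$. Relabelling \eqref{eq:Lambda} shows that $K$ is finite as soon as one $\Lambda(\eps)$ is.

\begin{theorem}\label{thm:main}
For every $\delta$ and every $0<\eps\le1/24$,
\[
\frac1{11}\sqrt{\frac{\Lambda(12\eps)}{\eps}}\;\le\;B^*(\eps)\;\le\;8\sqrt{\frac{K\,\Lambda(\eps/2)}{\eps}}.
\]
\end{theorem}

Both halves of the proof use the following reformulation.

\begin{lemma}\label{lem:order}
$\Reg(\ell)\le\eps$ if and only if, for all laws $P,P'$ with the same label marginal,
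\begin{equation}\label{eq:order}
\kappa^+(P)>\kappa^+(P')+\eps\quad\Longrightarrow\quad R(P)<R(P').
\end{equation}
The equivalence also holds separately for each fixed label marginal.
\end{lemma}

\begin{proof}
If \eqref{eq:order} holds, the infimum in \eqref{eq:regret} is at least $\kappa^+(g)-\eps$ for every $g$. Conversely, suppose that $P,P'$ violate \eqref{eq:order}. Given $Y$, draw two predictions independently from the conditional laws of $P$ and $P'$, and let $X$ be this pair. On the class consisting of the two coordinates of $X$, the regret exceeds $\eps$.
\end{proof}

\subsection{The upper bound}

Like \citet{pandit19}, we work with the reciprocal $1/\kappa=D/C$. We replace $1/C$ by a polynomial. Let $T_n$ be the Chebyshev polynomial of degree $n$. For even $n\ge2$, define
\[
q_n(z)=\frac{T_n(1-2z)-1+2n^2z}{2n^2z^2}.
\]
This is a polynomial of degree $n-2$. Appendix~\ref{app:cheb} shows that it is positive on $\R$, and that
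\begin{equation}\label{eq:q}
\frac1{q_n(z)}\le z^++\frac3{n^2-1}\quad(z\in\R),\qquad\qquad \frac1{q_n(z)}\ge z\quad(0\le z\le1).
\end{equation}

\begin{lemma}\label{lem:upper}
Let a score have the form $\kappa=C/D$. Suppose that $C,D,S$ are expectations of functions of $r$ examples, that $D,S>0$, and that $S$ depends only on the label marginal. Suppose also that, for constants $A,H>0$ and $\eps\ge0$,
\[
S\le AD\ \text{ always},\qquad C\le HS\ \text{ whenever }\kappa\ge\eps.
\]
Then, for every even $n\ge2$, some loss of size $r(n-1)$ has regret at most $\max\{\eps,\,3AH/(n^2-1)\}$.
\end{lemma}

\begin{proof}
Put $z=C/(HS)$ and
\[
R=D\,S^{n-2}\,q_n(z)>0.
\]
This is a homogeneous polynomial of degree $n-1$ in $(C,D,S)$. Estimating the factors of each monomial on disjoint groups of $r$ examples gives a loss of size $r(n-1)$ with risk $R$.

For a fixed label marginal, $\tilde\kappa=HS^{n-1}/R=(HS/D)/q_n(z)$ is a strictly decreasing function of $R$. Let $\gamma=3AH/(n^2-1)$. By \eqref{eq:q}, we always have $\tilde\kappa\le\kappa^++\gamma$. If $\kappa\ge\eps$, then $z\in[0,1]$, and so $\tilde\kappa\ge\kappa$. Hence $\kappa^+(P)>\kappa^+(P')+\max\{\eps,\gamma\}$ implies
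\[
\tilde\kappa(P)\ge\kappa(P)>\kappa^+(P')+\gamma\ge\tilde\kappa(P').
\]
Thus $R(P)<R(P')$, and Lemma~\ref{lem:order} applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We may assume that $\Lambda=\Lambda(\eps/2)$ is finite. Taking expectations in \eqref{eq:K} gives $S\le2KD$. Taking expectations in \eqref{eq:Lambda} gives $C-\eps D/2\le\Lambda S$, so $C\le2\Lambda S$ whenever $\kappa\ge\eps$. We apply Lemma~\ref{lem:upper} with $r=2$, $A=2K$ and $H=2\Lambda$. Put $N=K\Lambda/\eps\ge23$, and let $n$ be the least positive even integer with $n^2-1\ge12N$. The regret is then at most $\eps$, and the size is $2(n-1)\le2\sqrt{1+12N}+2\le8\sqrt N$.
\end{proof}

\subsection{The lower bound}

In the $(C,D)$ plane, the level sets of $\kappa$ are rays through the origin. No predictor lies at the origin, but a polynomial risk has a value there, and that value is shared by all the rays. The next lemma turns this observation into a bound on the degree, using only the order of the values.

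\begin{lemma}\label{lem:cone}
Let $\Phi(c,x)$ be a non-constant polynomial of degree at most $k$, and let $L>1$. Suppose that
\[
\Phi(ux,x)\ge\Phi(u'x',x')\quad\text{whenever } x,x'\in[1,L],\ \ u,u'\in[0,6],\ \ u>u'+1.
\]
Then $L<1+9k^2$.
\end{lemma}

\begin{proof}
By continuity, the hypothesis also holds when $u=u'+1$. After subtracting a constant, we have $\Phi(0,0)=0$. The polynomial $-\Phi(6x-c,x)$ satisfies the same hypothesis, so we may assume that $\Phi(3,1)\ge0$. Then $\Phi(ux,x)\ge0$ for $u\in[4,5]$ and $x\in[1,L]$. Let $m$ be its maximum on this sector. We have $m>0$, because $\Phi$ is not the zero polynomial, and we have $\Phi(6,1)\ge m$ by the hypothesis.

Group the terms of $\Phi$ by total degree, and expand a Chebyshev polynomial:
\[
\Phi(ux,x)=\sum_{j=1}^kp_j(u)\,x^j,\quad \deg p_j\le j,\qquad\quad
T_k\Big(\frac{L+1+2w}{L-1}\Big)=\sum_{j=0}^kt_jw^j,\quad t_0\ge1.
\]
We use the classical inequality \eqref{eq:cheb} of Appendix~\ref{app:cheb} twice. For $u\in[4,5]$, the polynomial $x\mapsto\Phi(ux,x)-m/2$ is bounded in modulus by $m/2$ on $[1,L]$. Applying \eqref{eq:cheb} in the variable $(L+1-2x)/(L-1)$, at $x=0$, gives $|p_j(u)|\le mt_j/2$. Applying it next to $p_j$ in the variable $2u-9$ gives
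\[
|p_j(6)|\le T_j(3)\,\frac{mt_j}2\le w^j\,\frac{mt_j}2,\qquad\text{where } w=3+\sqrt8.
\]
Summing over $j\ge1$, we obtain
\[
m\le\Phi(6,1)\le\frac m2\left(T_k\Big(1+\frac{2(1+w)}{L-1}\Big)-1\right).
\]
So the value of $T_k$ in this display is at least $3=\cosh(\ln w)$. Since $T_k(1+s^2/2)\le T_k(\cosh s)=\cosh(ks)$, it follows that $L-1\le4(1+w)k^2/(\ln w)^2<9k^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\ell$ have size $B$ and $\Reg(\ell)\le\eps$. Take $a\in\Y$ and $y\ne y_0$, and put $d_0=\delta(a,y_0)$, $d_1=\delta(a,y)$ and $d=\delta(y,y_0)$. We consider any such choice with
\[
\lambda:=\frac{(1-12\eps)d_0-d_1}{d}>0.
\]
The supremum of $\lambda$ over these choices is $\Lambda(12\eps)$. Note that $d_0>0$, and that
\[
G:=d_0-d_1+d=12\eps d_0+(\lambda+1)d.
\]

We make $y$ a rare label, of probability $\eta$. For $0\le\alpha\le1$, $\beta\ge\alpha$ and small $\eta$, let $P^\eta_{\alpha,\beta}$ be the following law.
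\[
\begin{array}{c|cccc}
\text{(prediction, label)}&(a,y)&(y_0,y)&(a,y_0)&(y_0,y_0)\\ \hline
\text{probability}&\eta\alpha&\eta(1-\alpha)&\eta(\beta-\alpha)&1-\eta-\eta(\beta-\alpha)
\end{array}
\]
Its label marginal does not depend on $(\alpha,\beta)$. We have $M=\eta(\beta d_0+d-\alpha G)$ and $D=\eta(\beta d_0+d)+O(\eta^2)$. Therefore
\begin{equation}\label{eq:limit}
\lim_{\eta\to0}\kappa(P^\eta_{\alpha,\beta})=\frac{\alpha G}{\beta d_0+d}=\eps\,\frac cx,\qquad\text{where } c=\frac{\alpha G}{2\eps d},\quad x=\frac{\beta d_0+d}{2d}.
\end{equation}
Put $L=G/(12\eps d)>1+\lambda/(12\eps)$. Every point with $1\le x\le L$ and $0\le c\le6x$ comes from an admissible pair $(\alpha,\beta)$, since there
\[
0\le\alpha\le\frac xL\le1,\qquad \beta=\frac{(2x-1)d}{d_0}\ge\frac{xd}{d_0}\ge\frac xL\ge\alpha.
\]

The law $P^\eta_{\alpha,\beta}$ is a point mass plus $\eta$ times a signed measure that is affine in $(c,x)$. Hence
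\begin{equation}\label{eq:expand}
R(P^\eta_{\alpha,\beta})=\sum_{j=0}^B\eta^jR_j(c,x),\qquad\deg R_j\le j.
\end{equation}
Take two points of the above region with $c/x>c'/x'+1$. By \eqref{eq:limit} and Lemma~\ref{lem:order}, the first has strictly smaller risk for all small $\eta$. So some $R_j$ is non-constant. Let $k$ be the least such index. Dividing the difference of the risks by $\eta^k$ and letting $\eta\to0$ gives $R_k(c,x)\le R_k(c',x')$. Lemma~\ref{lem:cone}, applied to $-R_k$, now gives
\begin{equation}\label{eq:k}
B\ge k>\sqrt{\frac{\lambda}{108\,\eps}}.
\end{equation}
Taking the supremum over $\lambda$ completes the proof.
\end{proof}

\subsection{The price in noise}

Inequality \eqref{eq:k} bounds $k$ itself, and so it remains informative when $B$ is large.

\begin{theorem}\label{thm:noise}
Let $\ell$ be a loss of any size with $\Reg(\ell)\le\eps$, where $0<\eps\le1/24$, and put $k_0=\frac1{11}\sqrt{\Lambda(12\eps)/\eps}$. For small $\eta$ there are distributions with two labels, one of probability $\eta$, and predictors $f,g$ with $\kappa(f)-\kappa(g)\to6\eps$, such that the difference $\Delta$ of their losses on a batch satisfies
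\[
0<(\E\Delta)^2=O(\eta^{k_0})\Var\Delta\qquad(\eta\to0).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\Lambda(12\eps)$ is finite. In the preceding proof, choose $\lambda\ge\frac{108}{121}\Lambda(12\eps)$, so that $k\ge k_0$. Let $f$ and $g$ correspond to $(c,x)=(6,1)$ and $(0,1)$, coupled as in Lemma~\ref{lem:order}. Then $\E\Delta\ne0$ for small $\eta$, and $\E\Delta=O(\eta^k)$ by \eqref{eq:expand}. The values of $\Delta$ lie in a finite set that does not depend on $\eta$. Hence $|\Delta|\le\gamma\Delta^2$ for a constant $\gamma$, and $(\E\Delta)^2\le\gamma|\E\Delta|\,\E\Delta^2=O(\eta^k)\,\E\Delta^2$. In particular $\E\Delta^2\le2\Var\Delta$ for small $\eta$.
\end{proof}

Thus, as $\eta\to0$, at least of the order of $\eta^{-k_0}$ independent batches must be averaged before the mean difference exceeds its standard error.

\section{The optimal regret, given the batch size}\label{sec:rates}

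Let $\Reg_B$ be the infimum of $\Reg(\ell)$ over all losses of size $B$. It is non-increasing in $B$, since a loss may ignore some examples.

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item If $\delta$ is a metric, then $\Reg_B=\Theta(B^{-2})$.
\item If $\delta(a,y)=|a-y|^p$ on $\R$, with $p\ge1$ fixed, then $\Reg_B=\Theta(B^{-2/p})$.
\item If $\delta(a,y)=(a-y)^2$ on $\{1,\dots,J\}$, then $\Reg_B=\Theta(\min\{1/B,J/B^2\})$, uniformly in $J\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
We compute $\Lambda$ and invert Theorem~\ref{thm:main}. For a metric, $K=1$ and $\Lambda(\eps)=1-\eps$. This also covers $p=1$. For $p>1$, we have $K=2^{p-1}$ and
\[
\Lambda(\eps)=\max_{t\ge0}\big\{(1-\eps)(1+t)^p-t^p\big\}=\big((1-\eps)^{-1/(p-1)}-1\big)^{1-p}=\Theta(\eps^{1-p}).
\]
In the third case, $K\le2$ and $\Lambda(\eps)\le\min\{1/\eps,2J\}$, by the case $p=2$ and the inequality $(a-y')^2-(a-y)^2\le2J|y-y'|$. For $\eps\le1/2$, take $y'=1$, $y=2$ and $a=1+j$, with $j=\min\{J-1,\lfloor1/(2\eps)\rfloor\}$. This gives $\Lambda(\eps)\ge2j-1-\eps j^2\ge j/2$. Hence $\Lambda(\eps)=\Theta(\min\{1/\eps,J\})$.
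\end{proof}

For $\rho_c$, the obstruction is present even without rare labels.

\begin{theorem}\label{thm:ccc}
For $\rho_c$ and every $B\ge1$,
\[
\frac1{27B}\le\Reg_B\le\frac9B.
\]
The lower bound holds for each fixed label distribution, even for a loss designed for that distribution.
\end{theorem}

\begin{proof}
We have $S=2\sigma^2\le2D$. If $C\ge\eps D$, the Cauchy--Schwarz inequality gives $C\ge\eps\Var f(X)\ge\eps C^2/(2S)$, so $C\le2S/\eps$. Lemma~\ref{lem:upper}, with $A=2$, $H=2/\eps$ and $\eps=\sqrt{12/(n^2-1)}$, gives regret at most $\eps$ at size $2(n-1)$. For $B\ge6$, take the largest even $n$ with $2(n-1)\le B$. Then $n\ge4$ and $\eps\le9/(2n+1)\le9/B$. For smaller $B$ the bound is trivial.

For the lower bound, fix the label distribution. Suppose that a loss of size $B$ has regret at most $\eps=1/(27B)$ for it, and put $t=1/(6\eps)$. Mix the laws given by the three predictions
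\[
\mu,\qquad \mu+t(Y-\mu),\qquad \mu+t(Y'-\mu),
\]
with weights $w_0,w_1,w_2$. Then $C=2t\sigma^2w_1$ and $D=\sigma^2(1+t^2(w_1+w_2))$. In the coordinates $c=C/(2\eps\sigma^2)$ and $x=D/(2\sigma^2)$, we have
\[
\rho_c=\eps\,\frac cx,\qquad w_1=\frac c{6t^2},\qquad w_1+w_2=\frac{2x-1}{t^2}.
\]
The weights are therefore non-negative whenever $0\le c\le6x$ and $1\le x\le L:=(1+t^2)/2$. The risk is a polynomial of degree at most $B$ in $(c,x)$. By Lemma~\ref{lem:order}, $-R$ is non-constant and satisfies the hypothesis of Lemma~\ref{lem:cone}. But $L=\frac12+\frac{81}8B^2>1+9B^2$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:f1}
Consider the score $F_1=2\,\E[f(X)Y]/(\E f(X)+\E Y)$, with labels in $\{0,1\}$ and predictions in $\{0,1\}$ or in $[0,1]$. For $B\ge2$,
\[
\frac1{120B^2}\le\Reg_B\le\frac6{B^2-1}.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:order} holds for any score. For the upper bound, apply Lemma~\ref{lem:upper} with $S=\E Y$, $r=A=1$, $H=2$, $\eps=0$, and the even $n\in\{B,B+1\}$. For the lower bound, use $P^\eta_{\alpha,\beta}$ with $a=y=1$ and $y_0=0$. Its score is $2\alpha/(\beta+1)$, which equals the limit \eqref{eq:limit} for the $0$--$1$ disagreement. So regret at most $\eps\le1/24$ implies \eqref{eq:k} with $\lambda=1-12\eps$, that is, $\eps>1/(108B^2+12)$.
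\end{proof}

\section{Why the minibatch $\rho_c$ fails as a loss function}\label{sec:plugin}

From now on the score is $\rho_c$. We call $\F$ \emph{affine-closed} if $\alpha+\beta f\in\F$ for all $f\in\F$ and $\alpha,\beta\in\R$. A network that ends in an unconstrained linear layer has this property. Let $\Reg_{\rm aff}(\ell)$ be the supremum of \eqref{eq:regret} over all distributions and all affine-closed classes.

For a predictor $f$, let $\rho$ be its Pearson correlation with $Y$, taken as zero if $f$ is constant. Put $t=\sqrt{\Var f(X)}/\sigma$ and $b=(\E f(X)-\mu)/\sigma$. Then
\begin{equation}\label{eq:tb}
\rho_c=\frac{2\rho t}{1+t^2+b^2},\qquad \frac{MSE}{\sigma^2}=1-\rho^2+(t-\rho)^2+b^2.
\end{equation}
On an affine-closed class, $\rho^*:=\sup\rho_c$ therefore equals $\sup|\rho|$. If $\rho^*>0$, the maximisers of $\rho_c$ are the predictors with $\rho=\rho^*$, $t=1$ and $b=0$. Among all functions of $X$, the unique maximiser is $f^*=\mu+(\E[Y|X]-\mu)/\rho^*$ \citep{bottai22}.

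\begin{theorem}\label{thm:plugin}
Let $B\ge2$, and let $\ell$ be one minus the $\rho_c$ of the batch, with any value in $[0,2]$ when that is undefined. Then $\Reg_{\rm aff}(\ell)=1$.
\end{theorem}

\begin{proof}
Let $Y=T>5$ with probability $1/(20B)$, and let $Y$ otherwise be uniform on $\{\pm1,\dots,\pm5\}$. Take $X=Y$, $g_1=Y\mathbf 1\{Y\ne T\}$ and $g_2=Y-g_1$. Let $\F$ consist of the affine images of $g_1$ and those of $g_2$. Since $g_1$ and $g_2$ are uncorrelated, their correlations with $Y$ tend to $0$ and $1$ respectively as $T\to\infty$.

With probability at least $1-\frac1{20}-\frac1{10}>\frac45$, the labels of a batch avoid $T$ and are not all equal. On this event, the loss is $0$ for $g_1$, and $1$ for every affine image of $g_2$. Hence $R(g_1)<2/5$, while every affine image of $g_2$ has risk above $4/5$. So for each $g\in\F$, the set $\{f:R(f)\le R(g)\}$ contains an affine image of $g_1$. The regret is thus at least $\rho(g_2)-\rho(g_1)$, which tends to $1$.
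\end{proof}

\section{Why every loss on one or two examples fails}\label{sec:onetwo}

\subsection{One example: $MSE$ is the best choice}

\begin{theorem}\label{thm:one}
Every loss of size one satisfies
\[
\Reg_{\rm aff}(\ell)\ge\max_{0\le s\le1}\frac{s(1-s)^2}{1+s^2}=0.1348\ldots,
\]
and the squared error attains equality.
\end{theorem}

\begin{proof}
Note that $s(1-s)^2/(1+s^2)=s-2s^2/(1+s^2)$. Consider first the squared error. If $\rho^*=0$, the regret is zero. Otherwise, by \eqref{eq:tb} and $t\ge0$, every sequence minimising $MSE$ has $b\to0$ and $t,\rho\to\rho^*$. Hence $\rho_c\to2\rho^{*2}/(1+\rho^{*2})$, which proves the upper bound.

Now let $\ell$ be arbitrary, and fix $s\in(0,1)$. Let $X$ be uniform on $\{0,1\}$, and let $\xi$ be independent and uniform on $\{\pm\sqrt{1-s^2}\}$. For $j=0,1,2,\dots$, problem $j$ has $Y=2s(j+X)+\xi$, and allows all functions of $X$. In each problem $\sigma=1$ and $\rho^*=s$, and
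\[
R(f)=\tfrac12\big(\ell_j(f(0))+\ell_{j+1}(f(1))\big),\qquad\text{where }\ell_j(a)=\E\,\ell(a,2sj+\xi).
\]
Suppose that $\Reg_{\rm aff}(\ell)<s-2s^2/(1+s^2)$. Then there are $\gamma>2s^2/(1+s^2)$ and predictors $g_j$ such that, in problem $j$, $R(f)\le R(g_j)$ implies $\rho_c(f)\ge\gamma$.

Put $a_0=g_0(0)$. For $j\ge1$, let $a_j$ be whichever of $g_{j-1}(1)$ and $g_j(0)$ has the smaller value of $\ell_j$. In problem $j$, the predictor with values $(a_j,a_{j+1})$ has risk at most $R(g_j)$. Therefore
\[
\frac{2sh_j}{1+h_j^2+b_j^2}\ge\gamma,\qquad\text{where } h_j=\frac{a_{j+1}-a_j}2,\quad b_j=a_j+h_j-2sj-s.
\]
The solutions $(h,b)$ of this inequality form a compact subset of $\{h>s\}$. So the sequence $a_j-2sj=b_j-h_j+s$ is bounded, while its increments $2(h_j-s)$ exceed a positive constant. This is impossible.
\end{proof}

\subsection{Two examples: no exact loss exists}

We call a loss \emph{Fisher consistent} if, for every distribution with $\E[Y|X]$ non-constant, $f^*$ is the unique minimiser of its risk among all functions of $X$.

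\begin{theorem}\label{thm:two}
No loss of size two is Fisher consistent for $\rho_c$.
\end{theorem}

We will show that a loss on pairs that is always minimised by $f^*$ cannot detect certain small non-linear distortions of $f^*$. We work with finitely supported signed measures $Z$ on the pairs $(a,y)$ of a prediction and a label, and write $Z(h)=\int h\,dZ$. We say that $Z$ \emph{avoids} $a_0$ if none of its support points has prediction $a_0$. A \emph{line} is an affine function $g$ with slope in $(0,1)$. Define
\begin{align*}
V&=\{Z:\ Z(a-y)=Z(a^2-y^2)=0\},\\
V(a_0,m)&=\{Z\in V:\ Z\big((y-m)\mathbf 1\{a=a_0\}\big)=0\},\\
U_g&=\{Z:\ Z\big((y-g(a))\mathbf 1\{a=a_0\}\big)=0\text{ for every }a_0\},
\end{align*}
and let $\Opt_g$ be the cone of non-negative measures in $U_g\cap V$. For a probability law, membership in $\Opt_g$ means that the regression of the label on the prediction is $g$, and that the two have equal means and variances. The following lemma is proved in Appendix~\ref{app:span}.

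\begin{lemma}\label{lem:span}
(i) For every line $g$, every point $(a_1,y_1)$ and every $a_0\ne a_1$, some member of $\Opt_g$ has positive mass at $(a_1,y_1)$, has at least two prediction values, and avoids $a_0$.

(ii) If $m\ne a_0$, every $Z\in V(a_0,m)$ is a linear combination of members of the cones $\Opt_g$ with $g(a_0)=m$. If $Z$ avoids $a_0$, these members can be chosen to avoid $a_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that $\ell$ is Fisher consistent. Symmetrising it does not change its risk, so $R(P)=\langle P,P\rangle$ for the symmetric form $\langle Z,Z'\rangle=\iint\ell\,dZ\,dZ'$. For a label law $Q$, let $a\otimes Q$ be the law with prediction $a$ and label drawn from $Q$. Put $W_Z(a,Q)=\langle a\otimes Q,Z\rangle$.

\emph{Step 1: If $P\in\Opt_g$ and $Q$ has mean $g(a)$, then $W_P(a,Q)\le W_P(a',Q)$ for all $a'$.}

By Lemma~\ref{lem:span}(i), some $P_0\in\Opt_g$ with at least two prediction values satisfies $P_0\ge a\otimes Q$. For $s>0$, let $P_s$ be $P+sP_0$, normalised to mass one. For small $\tau>0$ we have $P_s\ge\tau\,a\otimes Q$. Let $X$ equal a special symbol $\ast$ on this part of $P_s$, and let $X$ equal the prediction on the rest.

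The predictor with $f(\ast)=a$, and $f(x)=x$ otherwise, yields the law $P_s$. It satisfies $\E[Y|X]=g(f(X))$, and it has the mean and variance of $Y$. Hence $f=f^*$. Changing $f(\ast)$ to $a'$ changes the law to $P_s+\tau Z$, where $Z=a'\otimes Q-a\otimes Q$. Thus
\[
0\le2\tau\langle Z,P_s\rangle+\tau^2\langle Z,Z\rangle.
\]
Divide by $\tau$, let $\tau\to0$, and then let $s\to0$. This gives $\langle Z,P\rangle\ge0$.

\emph{Step 2: Fix $y_1<y_2$. For $m\in(y_1,y_2)$, let $Q_m$ be the law on $\{y_1,y_2\}$ with mean $m$. Let $a_0\ne m$.}
\begin{enumerate}
\item[(a)] \emph{If $Z\in V(a_0,m)$, then $W_Z(\cdot,Q_m)$ is continuous at $a_0$.}
\item[(b)] \emph{If $Z\in V$ avoids $a_0$, then $W_Z(\cdot,Q_m)$ has derivative zero at $a_0$.}
\end{enumerate}
Since $Q_m$ is affine in $m$, we can write $W_Z(a,Q_m)=\varphi_Z(a)-m\psi_Z(a)$. Let $P\in\Opt_g$ with $g(a_0)=m$. For $a,a'$ near $a_0$, Step 1 at $a'$ and at $a$ gives
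\begin{equation}\label{eq:sandwich}
0\le W_P(a,Q_{g(a')})-W_P(a',Q_{g(a')})\le\big(g(a)-g(a')\big)\big(\psi_P(a)-\psi_P(a')\big).
\end{equation}
This is the familiar comparison for scoring a mean \citep{savage71}. It shows that $\psi_P$ is non-decreasing, and hence bounded, near $a_0$. Taking $a'=a_0$ shows that $W_P(\cdot,Q_m)$ is continuous at $a_0$. By linearity and Lemma~\ref{lem:span}(ii), this proves (a).

If $P$ also avoids $a_0$, then $P\in V(a_0,m')$ for every $m'$. Applying (a) with two values of $m'$ shows that $\psi_P$ is continuous at $a_0$. For $a'=a_0$, the right side of \eqref{eq:sandwich} is then $o(|a-a_0|)$. By Lemma~\ref{lem:span}(ii) again, this proves (b).

\emph{Step 3: A second minimiser.}

Let $(a_1,a_2,a_3)=(-3,1,2)$ and $m_i=a_i/2$. Let $Q_i$ be uniform on the two points $m_i\pm\sqrt{7/2}$. Take $X$ uniform on $\{1,2,3\}$, and $Y\sim Q_X$. Both $a_X$ and $Y$ have mean $0$ and variance $14/3$, so $f^*(i)=a_i$.

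The triples with the same sum and the same sum of squares as $(a_i)$ form a circle. Choose another triple $(a_i')$ on it, so close to $(a_i)$ that the closed intervals $I_i$ between $a_i$ and $a_i'$ are disjoint and $m_i\notin I_i$. Let $P=\frac13\sum_ia_i\otimes Q_i$, $P'=\frac13\sum_ia_i'\otimes Q_i$ and $Z=P+P'$. Then $Z\in V(a,m_i)$ for every $a\in I_i$, and $Z$ avoids every interior point of $I_i$. By Step 2, $W_Z(\cdot,Q_i)$ is constant on $I_i$. Therefore
\[
R(P')-R(P)=\langle P'-P,Z\rangle=\frac13\sum_{i=1}^3\big(W_Z(a_i',Q_i)-W_Z(a_i,Q_i)\big)=0.
\]
This contradicts the uniqueness of the minimiser.
\end{proof}

\section{An exact loss function on three examples}\label{sec:three}

For predictions $a_i$ and labels $y_i$, define
\begin{equation}\label{eq:triplet}
\ell_3=(a_1-y_1)^2\big[2(y_2-y_3)^2-(a_2-y_3)^2\big]+2\prod_{i=1}^2\big[(a_i-y_3)^2-(y_i-y_3)^2\big].
\end{equation}

\begin{theorem}\label{thm:three}
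For every predictor, the risk of $\ell_3$ satisfies
\begin{equation}\label{eq:identity}
\frac{R}{4\sigma^4}=(1-\rho_c)+\frac{1+\rho_c}4\,(t^2+b^2-1)^2+2b^2.
\end{equation}
Consequently, the following hold on every affine-closed class $\F$ with $\rho^*>0$.
\begin{enumerate}
\item The minimisers of $R$ are exactly the maximisers of $\rho_c$.
\item For every $f\in\F$, we have $\rho^*-\rho_c(f)\le\big(R(f)-\inf_\F R\big)/(4\sigma^4)$.
\item For a model $f=\alpha+\beta g_\theta$ that is differentiable in $\theta$, $R$ and $\rho_c$ have the same stationary points $(\alpha,\beta,\theta)$ in the region $\rho_c>0$.
\end{enumerate}
In particular, $\Reg_{\rm aff}(\ell_3)=0$, and three is the smallest size of a Fisher consistent loss for $\rho_c$.
\end{theorem}

\begin{proof}
By independence, the first term of \eqref{eq:triplet} has expectation
\[
M(2S-D)=(1-\rho_c)\big(S^2-(D-S)^2\big).
\]
Given $y_3$, the two factors of the product are independent, and each has mean $D-S-2b\sigma(y_3-\mu)$. So the second term has expectation $2(D-S)^2+8b^2\sigma^4$. Adding the two, and using $S=2\sigma^2$ and $D=\sigma^2(1+t^2+b^2)$, gives \eqref{eq:identity}.

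Since $\rho_c\ge-1$, we get $R/(4\sigma^4)\ge1-\rho_c$, with equality when $t=1$ and $b=0$. Affine closure then gives $\inf_\F R=4\sigma^4(1-\rho^*)$. The first two claims follow. If $\rho^*=0$, the regret is trivially zero.

For the third claim, scale so that $\sigma=1$, and put $c=\Cov(f(X),Y)>0$. Then
\[
R=4+(D-2)^2-2c(4-D)+8b^2,\qquad\rho_c=2c/D.
\]
Under a shift of $f$, their derivatives are $4b(D+c+2)$ and $-4cb/D^2$. So stationarity of either forces $b=0$. Under a rescaling of $f$ about $\mu$, the derivatives are then $(t^2-1)(4t^2+6c)$ and $2c(1-t^2)/D^2$. So stationarity of either also forces $t=1$. At $t=1$ and $b=0$, the last two terms of \eqref{eq:identity} have zero gradient, and hence $\nabla R=-4\nabla\rho_c$.

Minimality follows from Theorem~\ref{thm:two}, since a loss of size one is also a loss of size two.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item The loss $\ell_3$ has no division and no tuning parameter. On a larger batch it can be averaged over cyclically consecutive triples, in linear time and with the same risk.
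\item The third example enters only through its label. If $\mu$ and $\sigma$ are known, it can be averaged out, and pairs suffice. Theorems~\ref{thm:one} and~\ref{thm:two} concern losses fixed in advance of the data.
\end{itemize}
\end{remark}

\section{Concluding remarks}\label{sec:concl}

How well a loss can stand in for $\rho_c$ depends on the model. With an affine output layer, three examples give an exact loss. For arbitrary models, no finite batch does, and the optimal regret is $\Theta(1/B)$. For every weighted kappa, the corresponding rate can be read off from the three-point inequality \eqref{eq:Lambda}.

The regret bounds concern expected losses, and we make no claim about the convergence of non-convex training. The Chebyshev losses attain the optimal rates, but Theorem~\ref{thm:noise} shows that they, and all other losses with small regret on arbitrary models, are noisy on rare labels. Our lower bounds do not apply to methods that keep running estimates or alter the update direction \citep{yan26,bao20}, nor to rescaling after training \citep{bottai22}. They identify what such methods can gain over a change of loss. The leading constant in Theorem~\ref{thm:ccc}, and the infimum of $\Reg_{\rm aff}$ over losses of size two, remain open.

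\appendix

\section{Chebyshev polynomials, and the proof of \eqref{eq:q}}\label{app:cheb}

We use the following classical extremal property \citep[Section~2.7]{rivlin90}. If $p$ is a real polynomial of degree at most $k$ with $|p|\le1$ on $[-1,1]$, then
\begin{equation}\label{eq:cheb}
|p^{(j)}(\xi)|\le T_k^{(j)}(\xi)\qquad\text{for all }\xi\ge1\text{ and }0\le j\le k.
\end{equation}
Recall also that $T_n(1)=1$, $T_n'(1)=n^2$ and $T_n''(1)=n^2(n^2-1)/3$, and that all derivatives of $T_n$ at $1$ are non-negative. Thus $q_n$ is a polynomial, with $q_n(0)=(n^2-1)/3$.

\begin{proof}[Proof of \eqref{eq:q} and of the positivity of $q_n$]
For $z\le0$, the Taylor expansion of $T_n$ at $1$ gives $q_n(z)\ge q_n(0)$. For $z>1$, we have $T_n(1-2z)\ge1$ because $n$ is even, and so $q_n(z)\ge1/z$.

It remains to treat $z=\sin^2\phi$ with $0<\phi\le\pi/2$. Here
\[
q_n(z)=\frac{n^2z-\sin^2n\phi}{n^2z^2},
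\]
which is positive because $|\sin n\phi|<n\sin\phi$. If $\sin n\phi=0$, then $1/q_n(z)=z$. Otherwise,
\[
\frac1{q_n(z)}-z=\frac1{h(\phi)},\qquad\text{where } h(\phi)=\frac{n^2}{\sin^2n\phi}-\frac1{\sin^2\phi}.
\]
It suffices to show that $h\ge(n^2-1)/3$. For $\phi\ge\pi/n$, we have $\sin\phi\ge2/n$, so $h\ge3n^2/4$. For $\phi<\pi/n$, differentiate twice the logarithm of the identity $\sin n\phi=2^{n-1}\prod_{j=0}^{n-1}\sin(\phi+j\pi/n)$. This gives
\[
h(\phi)=\sum_{j=1}^{n-1}\frac1{\sin^2(\phi+j\pi/n)}.
\]
The right side is even and convex on $(-\pi/n,\pi/n)$. It is therefore at least its value at $0$, which is $q_n(0)$ by continuity.
\end{proof}

\section{Proof of Lemma~\ref{lem:span}}\label{app:span}

\begin{proof}
Write $e(a,y)$ for the unit mass at $(a,y)$.

(i) Write $g(a)=\nu+s(a-\nu)$ with $0<s<1$. Choose $t>0$ such that $a_\pm=\nu\pm t$ differ from $a_0$. For $w_\pm>0$ and $\tau\ge0$, the measure
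\[
P=e(a_1,y_1)+e(a_1,2g(a_1)-y_1)+\sum_{i\in\{+,-\}}w_i\big[e(a_i,g(a_i)+\tau)+e(a_i,g(a_i)-\tau)\big]
\]
lies in $U_g$. Fix $w_+-w_-$ so that $P(a-y)=(1-s)P(a-\nu)$ vanishes. Then
\[
P(a^2-y^2)=(1-s^2)\,P\big((a-\nu)^2\big)-P\big((y-g(a))^2\big).
\]
For large $w_\pm$, this is positive at $\tau=0$. It tends to $-\infty$ as $\tau\to\infty$, so some $\tau$ gives $P\in\Opt_g$.

(ii) Let $g_j(a)=m+j(a-a_0)/4$ for $j=1,2,3$. We first write $Z=Z_1+Z_2+Z_3$ with $Z_j\in U_{g_j}$. The part of $Z$ at the prediction $a_0$ lies in $U_{g_1}$. For $a\ne a_0$, put $s=(y-g_1(a))/(g_2(a)-g_1(a))$. Then
\[
e(a,y)=\big[e(a,y)-s\,e(a,g_2(a))\big]+s\,e(a,g_2(a))\in U_{g_1}+U_{g_2}.
\]
This gives the decomposition, with $Z_3=0$.

We next adjust the $Z_j$, without changing their sum, so that each lies in $V$. For $a_1\ne a_0$, put
\[
E_1=e(a_1,g_1(a_1)),\qquad E_3=e(a_1,g_3(a_1)),\qquad E_2=-E_1-E_3.
\]
Then $E_j\in U_{g_j}$, because $g_2=(g_1+g_3)/2$. Moreover,
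\[
\big(E_1(a-y),\,E_3(a-y)\big)=(a_0-m)\,(1,1)+(a_1-a_0)\,\big(\tfrac34,\tfrac14\big).
\]
Since $m\ne a_0$, two different values of $a_1$ give a basis of $\R^2$. Adding suitable multiples of the two triples $(E_j)$ to $(Z_j)$ makes $Z_1(a-y)=Z_3(a-y)=0$. As $Z\in V$, also $Z_2(a-y)=0$.

The measure $E=e(a_1,1)-2e(a_1,0)+e(a_1,-1)$ lies in every $U_g$, and has $E(a-y)=0$ and $E(a^2-y^2)=-2$. Add $\frac12Z_j(a^2-y^2)\,E$ to each $Z_j$. These additions sum to zero, and afterwards $Z_j\in U_{g_j}\cap V$.

Finally, by (i), some $P_j\in\Opt_{g_j}$ satisfies $P_j\ge|Z_j|$. So $Z_j=(Z_j+P_j)-P_j$ is a difference of two members of $\Opt_{g_j}$. If $Z$ avoids $a_0$, so does each $Z_j$, and by (i) each $P_j$ can be chosen to do so too.
\end{proof}

\end{document}
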